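# Small Optimal Strokes of Unconstrained Driftless Swimmers Are Simple and Unknotted

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stroke of a driftless swimmer is a loop on its shape manifold. It is optimal when no shorter loop with the same base point produces the same displacement. This paper asks whether an optimal stroke can cross itself or be knotted. For every analytic, controllable, unconstrained swimmer with an interior reference shape, we prove that the optimal strokes of small displacement are simple curves. This holds in every dimension, and whatever the order to which the curvature form vanishes at the reference shape. These strokes are unknotted in dimension three and star-shaped in dimension two. Smallness cannot be dropped: every tame knot type is realized by an optimal stroke of some polynomial swimmer. In the plane, the generic curves that occur as optimal strokes away from the state constraints are, up to homeomorphism, exactly the tree-like ones.

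## 1 Introduction

### 1.1 Optimal strokes as closed curves

Since the work of Shapere and Wilczek [14] and Montgomery [11], efficient swimming has been studied as a problem about loops. The cost of a stroke is a Riemannian length, and the displacement is the integral of a 1-form $\mathcal L$. Chambrion, Giraldi and Munnier [7] gave a general framework for this problem. For two shape variables, they read it as an isoperimetric problem for the region enclosed by the stroke [7, §2.6]. The same picture underlies the gait optimizer of Ramasamy and Hatton [12].

This picture is literal only for strokes without self-intersections. In [7], simplicity is imposed in some of the problems, and a numerical example on a shape manifold with a hole produces optimal strokes made of two loops [7, §4.4]. It is then natural to ask when optimality itself forces a stroke to be simple, and which crossings it allows otherwise.

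If $d\mathcal L$ does not vanish at the reference shape, small optimal strokes are close to circles of the metric. See Brockett [6], Agrachev and Gauthier [2] and, for swimmers, Alouges et al. [4]. The last paper also finds nonplanar loops numerically at large amplitude and raises the question of their geometry. The flat Martinet model, where $d\mathcal L$ has a simple zero in the plane, is solved with elliptic functions in [1]. These results rest on an explicit integration of the model geodesic equation, which is not available at a general zero of $d\mathcal L$. Self-intersections of hypothetical competitors are studied by cutting out loops in [8, 13], for one family of planar forms. We know of no earlier theorem giving simplicity for all dimensions and all orders of vanishing.

### 1.2 Contribution

We consider analytic, controllable, unconstrained swimmers whose reference shape is interior to the set of allowed shapes. We prove the following.

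- Optimal strokes of small displacement are simple. They are unknotted for three shape variables and star-shaped for two.
- If $d\mathcal L$ vanishes to order $n-1$ at the reference shape, the total angle swept by such a stroke, seen from that shape, is asymptotically less than $9\pi/(8n)$.
- On a surface, a generic optimal stroke of any length that avoids the state constraints is tree-like in the sense of Aicardi [3]. Every tree-like type in the plane, and every tame knot type in space, occurs for some polynomial swimmer.

Zeros of $d\mathcal L$ cannot be avoided in general. They exist on every closed orientable shape surface, such as the ellipsoid of [7, §4.3], because $\int d\mathcal L=0$.

The proof for small strokes combines two arguments:

- a second variation along rays, which depends only on the curve and on $n$;
- Bernstein's inequality, which forces an optimal stroke to be nearly extremal in a weighted isoperimetric inequality, with constants independent of the degree and the dimension.

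### 1.3 Outline and Main Achievements

Section 2 sets the framework and states the two theorems. Section 3 treats small strokes. Homogeneous swimmers are studied in Subsections 3.1–3.4, and the general case is reduced to them in Subsection 3.5. Section 4 treats strokes of arbitrary length and contains the examples. The classical results we use are recalled in Appendix A.

## 2 Topology of optimal strokes

### 2.1 Abstract Framework and Notation

Following [7], an *unconstrained swimmer* consists of:

- a connected analytic Riemannian manifold $(\mathcal S,\mathbf g)$ of dimension $N$;
- an analytic 1-form $\mathcal L$ on $\mathcal S$;
- a reference shape $\mathbf s_{\mathsf i}\in\mathcal S$.

A compact set $\mathcal K\subset\mathcal S$ of allowed shapes is also given. A *stroke* is a Lipschitz loop $\gamma$ in $\mathcal K$ based at $\mathbf s_{\mathsf i}$. Its length is $\ell(\gamma)$ and its *displacement* is $\int_\gamma\mathcal L$.

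**Hypothesis 1.** The form $d\mathcal L$ is not identically zero, and $\mathbf s_{\mathsf i}$ is interior to $\mathcal K$.

For unconstrained swimmers, the first condition is the controllability hypothesis of [7]. By analyticity, $d\mathcal L$ vanishes at $\mathbf s_{\mathsf i}$ to a finite order, which we denote by $n-1\geqslant0$.

**Definition 2.1.** A stroke is *optimal* if no stroke with the same displacement is shorter.

By [7, §§2.4–2.5], the solutions of the five optimization problems of that paper are optimal in this sense.

**Definition 2.2.** Let a stroke $\gamma$ lie in a normal chart centered at $\mathbf s_{\mathsf i}$ and meet the origin only at its endpoints. Its *aperture* is the length of the spherical curve $\gamma/|\gamma|$.

**Definition 2.3.** A loop $\gamma:[0,l]\to\mathcal S$ on a surface, parameterized by arc length, is *generic* if:

- it is $C^1$ and meets its base point only at times $0$ and $l$;
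- $\dot\gamma(l)\ne-\dot\gamma(0)$;
- its other multiple points are transversal double points.

A generic loop is *tree-like* if there are no times $0<t_1<t_2<t_3<t_4<l$ with $\gamma(t_1)=\gamma(t_3)$ and $\gamma(t_2)=\gamma(t_4)$.

### 2.2 Statement of the results

Set
$$\Theta_n=\frac{(9n-1)\pi}{8n^2}\leqslant\min\Big(\pi,\frac{9\pi}{8n}\Big).$$

**Theorem 2.1.** *Consider an unconstrained swimmer satisfying Hypothesis 1. There is $\delta_0>0$ such that every optimal stroke $\gamma$ with displacement $0<|\delta|<\delta_0$, parameterized by arc length, is smooth on $[0,l]$ and has the following properties.*

1. *It is injective on $[0,l)$, and $\dot\gamma(l)\neq-\dot\gamma(0)$.*
2. *If $N=3$, it is unknotted.*
3. *In normal coordinates at $\mathbf s_{\mathsf i}$, it is not tangent to a ray at any time $0<t<l$. Its aperture is at most $\Theta_n+o(1)$ as $\delta\to0$.*
4. *If $N=2$, it bounds a closed disc that is star-shaped about $\mathbf s_{\mathsf i}$ in these coordinates.*

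**Theorem 2.2.**

1. *For an unconstrained swimmer with $N=2$ satisfying Hypothesis 1, every generic optimal stroke contained in the interior of $\mathcal K$ is tree-like.*
2. *Every tree-like generic loop in $\mathbb R^2$ is carried by a homeomorphism of the plane to a generic optimal stroke for the Euclidean metric and some polynomial form $\mathcal L$.*
3. *Every tame knot type is that of an optimal stroke in Euclidean $\mathbb R^3$ for some polynomial form $\mathcal L$.*

*In points 2 and 3, $\mathcal K$ is a ball containing the stroke in its interior.*

### 2.3 First Properties of the Optimal Strokes

In coordinates we write $\mathcal L=a(x)\cdot dx$ and $F=Da-Da^T$. An optimal stroke with constant speed minimizes the action among strokes with the same displacement and duration. If it lies in the interior of $\mathcal K$, the multiplier rule gives, in the weak sense,
$$\nu\,\mathbf g\,\nabla_{\dot\gamma}\dot\gamma=\mu\,F(\gamma)\dot\gamma,\qquad \nu^2+\mu^2=1.\tag{1}$$

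**Lemma 2.3.** *On a closed ball of $\mathbb R^N$, let $\mathbf g_j$ tend to the Euclidean metric and $\mathcal L_j$ tend to a smooth form $\mathcal L$, both in $C^\infty$. Let $\gamma_j:[0,l]\to\mathbb R^N$ be optimal strokes for $(\mathbf g_j,\mathcal L_j)$ with constant, uniformly bounded speeds. Assume that they converge uniformly to a loop $\gamma$ in the open ball.*

*Then $\int_{\gamma_j}\mathcal L_j\to\int_\gamma\mathcal L$. If moreover $F(\gamma)\dot\gamma\not\equiv0$, then $\nu_j\neq0$ in (1) for large $j$, and $\gamma_j\to\gamma$ in $C^\infty([0,l])$.*

**Proof.** The velocities converge weakly-$*$ in $L^\infty$, which gives the first claim. If $\nu_j\to0$ along a subsequence, passing to the limit in (1) gives $F(\gamma)\dot\gamma\equiv0$. Otherwise $\mu_j/\nu_j$ is bounded for large $j$. Equation (1) then bounds every derivative of $\gamma_j$, and Ascoli's theorem concludes. ∎

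## 3 Small strokes

### 3.1 Homogeneous swimmers

Until Subsection 3.5, $\mathcal S$ is the Euclidean space $\mathbb R^N$, loops are based at $0$, and there is no state constraint. We take $\mathcal L=a(x)\cdot dx$, where $a\neq0$ is a homogeneous polynomial map of degree $n$ with $a(x)\cdot x=0$. We put
$$k=n+1,\qquad\varepsilon=1/n.$$
Since $Da(x)x=na(x)$ and $Da(x)^Tx=-a(x)$,
$$F(x)x=k\,a(x).\tag{2}$$
In particular $d\mathcal L\not\equiv0$. By Ascoli's theorem and scaling, the largest displacement of a loop of length at most $l$ is attained and equals $Cl^k$, with $C>0$. For $l>0$, we call a loop attaining it *maximal*. Such a loop has length $l$ and is optimal.

**Proposition 3.1.** *Let $\gamma:[0,l]\to\mathbb R^N$ be a maximal loop with unit speed. Then $\gamma$ is analytic, and:*

1. *$\gamma\wedge\dot\gamma\ne0$ on $(0,l)$, and the aperture is at most $\Theta_n$;*
2. *$\gamma$ is injective on $[0,l)$, and $\dot\gamma(l)\neq-\dot\gamma(0)$;*
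3. *$\int_0^l|\ddot\gamma|\,dt<9$.*

We first normalize the problem. By (2), $\gamma\cdot F(\gamma)\dot\gamma=-k\,\mathcal L(\dot\gamma)$. The displacement is positive, so $F(\gamma)\dot\gamma\not\equiv0$, and (1) becomes $\ddot\gamma=\lambda F(\gamma)\dot\gamma$. Hence $\gamma$ is analytic. Define
$$r=|\gamma|,\qquad p=|\gamma\wedge\dot\gamma|,\qquad m(t)=t-\gamma\cdot\dot\gamma .$$
Then $\dot m=\lambda k\,\mathcal L(\dot\gamma)$, $m(0)=0$ and $m(l)=l$. It follows that $\lambda>0$.

The conclusions of the proposition are unchanged if we multiply $a$ by a positive constant or dilate $\gamma$. We may therefore assume that
$$\max_{|x|=1}|a(x)|=1,\qquad \ddot\gamma=F(\gamma)\dot\gamma .$$
With this normalization,
$$\dot m=k\,\mathcal L(\dot\gamma),\qquad k\int_\gamma\mathcal L=l,\qquad k\int_\alpha\mathcal L\leqslant\frac{\ell(\alpha)^k}{l^n}\quad\text{for every loop }\alpha.\tag{3}$$

Being analytic and closed, $\gamma$ contains no straight segment. Thus
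$$r(t)<\min(t,l-t)\quad\text{and}\quad 0<m(t)<l\qquad(0<t<l).\tag{4}$$
The two ends of $\gamma$ play symmetric roles: they are exchanged by reversing time and replacing $a$ with $-a$.

### 3.2 Radial variations

**Lemma 3.2.** *For every Lipschitz function $u$ on $[0,l]$ with $\int u\,dm=0$,*
$$Q(u):=\int_0^lp^2\dot u^2\,dt-n\int_0^lu^2\,dm\geqslant0 .$$

**Proof.** For small $\eta$, let
$$\phi=(1+k\eta u)^{1/k}=1+\eta u-\tfrac n2\eta^2u^2+O(\eta^3).$$
Since $a(x)\cdot x=0$, the loop $\phi\gamma$ has displacement $\frac1k\int\phi^k\,dm=l/k$. Its length is therefore at least $l$. That length equals
$$\int\sqrt{(\phi+\dot\phi\,\gamma\cdot\dot\gamma)^2+\dot\phi^2p^2}\,dt=\int(\phi+\dot\phi\,\gamma\cdot\dot\gamma)\,dt+\frac{\eta^2}2\int p^2\dot u^2\,dt+O(\eta^3).$$
By parts, the first integral on the right is $\int\phi\,dm$. So the length is $l+\frac{\eta^2}2Q(u)+O(\eta^3)$. ∎

**Proof of Proposition 3.1, point 1.** Suppose that $p(t_0)=0$ with $0<t_0<l$, and let $m_0=m(t_0)$. Let $u$ equal $l-m_0$ before $t_0-\eta$, equal $-m_0$ after $t_0+\eta$, and be affine in between. Subtract the constant $l^{-1}\int u\,dm$, which tends to $0$ with $\eta$.

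Since $p$ is Lipschitz, $\int p^2\dot u^2\,dt=O(\eta)$. Hence $Q(u)\to-nl\,m_0(l-m_0)$, which is negative by (4). This contradicts Lemma 3.2. So $p>0$, and in particular $r>0$, on $(0,l)$.

We can now introduce polar notation.

- The direction $\omega=\gamma/r$ extends smoothly to $[0,l]$, with $\omega(0)=\dot\gamma(0)$ and $\omega(l)=-\dot\gamma(l)$.
- The variable $\theta$ is arc length along $\omega$, and $T=d\omega/d\theta$.
- For $0<t<l$, we write $\dot\gamma=c\,\omega+s\,T$, with $c=\cos\psi$, $s=\sin\psi$ and $0<\psi<\pi$.
- We set $h=a(\omega)\cdot T\in[-1,1]$.

Then
$$\dot r=c,\qquad\dot\theta=s/r,\qquad p=rs,\qquad m=t-rc,\qquad dm=k\,r^kh\,d\theta.\tag{5}$$

Suppose that the aperture exceeds $\Theta_n$. Let $t_0$ divide it into equal halves, and choose $t_1\in(0,t_0)$ with $\theta(t_0)-\theta(t_1)>\Theta_n/2$. By (4), we may fix $0<\eta<t_1-r(t_1)$. On $[t_1,t_0]$, solve
$$\frac d{dt}(p^2\dot u)+n\dot m\,u=0,\qquad u(t_1)=1,\qquad (p^2\dot u)(t_1)=-n\,(m(t_1)-\eta).$$

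We claim that $u$ vanishes in $(t_1,t_0]$. If not, the function $y=c-p^2\dot u/(nru)$ is finite on $[t_1,t_0]$, and $y(t_1)=(t_1-\eta)/r(t_1)>1$. Differentiating gives $\frac d{dt}(ry)=1+n(y-c)^2/s^2$. Equivalently,
$$\frac{dy}{d\theta}=\frac{1+y^2-yc(3-c^2)}{s^3}+(n-1)\frac{(y-c)^2}{s^3}.\tag{6}$$
For $y>1$, we bound both fractions from below independently of $\psi$.

For the first, write $y=1/\cos\psi_0$ with $0<\psi_0<\pi/2$. The function $c(3-c^2)\cos\psi_0+s^3\sin\psi_0$ of $\psi$ has derivative $3s^2\sin(\psi_0-\psi)$. Its maximum is therefore reached at $\psi_0$ and equals $1+\cos^2\psi_0$. So the first fraction is at least
$$f_1(y)=y\sqrt{y^2-1},\qquad\text{and}\qquad\int_1^\infty\frac{dy}{f_1}=\frac\pi2 .$$

For the second, write $y=(2+z^2)/(3z)$ with $0<z<1$. The concave function $(1-c^2)^{3/4}$ lies below its tangent at $c=z$. This reads $s^{3/2}\leqslant\frac32z(1-z^2)^{-1/4}(y-c)$. So the second fraction is at least
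$$f_2(y)=\frac{4\sqrt{1-z^2}}{9z^2},\qquad\text{and}\qquad\int_1^\infty\frac{dy}{f_2}=\frac34\int_0^1\frac{2-z^2}{\sqrt{1-z^2}}\,dz=\frac{9\pi}{16}.$$

Hence $y$ increases. By (6) and the convexity of $x\mapsto1/x$,
$$\theta(t_0)-\theta(t_1)\leqslant\int_1^\infty\frac{dy}{f_1+(n-1)f_2}\leqslant\frac1{n^2}\Big(\frac\pi2+(n-1)\frac{9\pi}{16}\Big)=\frac{\Theta_n}2 .$$
This contradiction proves the claim.

Let $u_1$ equal $1$ on $[0,t_1]$, equal $u$ up to its first zero, and vanish afterwards. An integration by parts gives $Q(u_1)=-n\eta<0$. By symmetry, there is $u_2$ supported in $[t_0,l]$ with $Q(u_2)<0$. Some nonzero linear combination of $u_1$ and $u_2$ has zero integral against $dm$, and it contradicts Lemma 3.2. ∎

### 3.3 Maximal Loops and Isoperimetric Inequalities

We now use the fact that $a$ is a polynomial. Put
$$b=\int_{-\pi/2}^{\pi/2}\cos^{1+\varepsilon}\varphi\,d\varphi=2\int_0^1\sqrt{1-r^{2n}}\,dr.$$
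Hölder's inequality between $\int\cos\varphi\,d\varphi=2$ and $\int\cos^2\varphi\,d\varphi=\pi/2$ gives $b\leqslant2(\pi/4)^\varepsilon$.

Our comparison curve is the planar *petal* $r^n=\cos n\theta$, $|\theta|\leqslant\pi/(2n)$. Its length is $l_1=(1+\varepsilon)b$. We set $\Lambda=(l/l_1)^n$.

**Lemma 3.3.** *We have $\Lambda\leqslant(4/\pi)^{1-\varepsilon}$ and $nl/k\leqslant2(\pi/4)^{\varepsilon^2}$. If $n\geqslant2$, then*
$$(l/2)^{2n}\leqslant\frac{7.6}{(1+\varepsilon)(1+0.48\,\varepsilon)}.\tag{7}$$

**Proof.** Choose a unit vector $e_1$ with $|a(e_1)|=1$. Then $e_2=a(e_1)$ is a unit vector orthogonal to $e_1$. On their plane, the identity $a(x)\cdot x=0$ gives
$$\mathcal L=P\,(x_1dx_2-x_2dx_1),$$
with $P$ homogeneous of degree $n-1$.

On the unit circle, $P$ is a trigonometric polynomial of degree at most $n-1$. It is bounded by $1$ in absolute value and equals $1$ at $\theta=0$. By (A1), it is at least $\cos((n-1)\theta)$ for $|\theta|\leqslant\pi/(2n)$. By (A2), the petal in this plane has displacement at least
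$$\frac1n\int_{-\pi/2}^{\pi/2}\cos^{1+\varepsilon}\varphi\,\cos((1-\varepsilon)\varphi)\,d\varphi=\frac{\pi(1+\varepsilon)}{n\,2^{1+\varepsilon}}\geqslant\frac\pi{2n}.$$

Now (3) gives $k\pi/(2n)\leqslant l_1/\Lambda$. Hence $\Lambda\leqslant2b/\pi\leqslant(4/\pi)^{1-\varepsilon}$, and
$$nl/k=b\Lambda^\varepsilon\leqslant2(\pi/4)^{\varepsilon^2}.$$
It follows that $(l/2)^{2n}\leqslant(1+\varepsilon)^{2n}(\pi/4)^{2\varepsilon}$. The sequence $(1+1/n)^{2n+1}$ is decreasing, and is less than $7.6$ at $n=2$. Also $(4/\pi)^{2\varepsilon}\geqslant1+0.48\,\varepsilon$. This proves (7). ∎

The next lemma says that the spherical curve $\omega$ follows the field $a$ closely on average.

**Lemma 3.4.** *We have $n\int r^k\,d\theta\leqslant8/\pi$ and*
$$D:=n\int(1-h)\,d\theta<0.97 .$$
*If $n=1$, then $D=0$.*

**Proof.** *Step 1: the two ends.* Differentiating $p^2=r^2-(\gamma\cdot\dot\gamma)^2$ and using (5) gives $\dot p=h\frac d{dt}r^k$. Up to the first zero of $c$, we therefore have $p\leqslant r^k$, that is,
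$$s\leqslant r^n.\tag{8}$$
At that zero $s=1$, so $r\geqslant1$. Thus $r$ increases from $0$ to $1$ on an interval $[0,t_-]$, on which (8) holds. Symmetrically, $r$ decreases from $1$ to $0$ on an interval $[t_+,l]$, with $t_-\leqslant t_+$. Put
$$R=\max r\geqslant1,\qquad r_*=\min_{[t_-,t_+]}r\in(0,1],\qquad v=1-r_*^k .$$

*Step 2: a weighted isoperimetric inequality.* By the Cauchy–Schwarz inequality,
$$r^ns+\sqrt{R^{2n}-r^{2n}}\,|c|\leqslant R^n.$$
The function $r$ takes each value in $(0,R)$ at least twice, and each value in $(r_*,1)$ at least four times. Integrating in time gives
$$\int r^k\,d\theta+2\int_{r_*}^1\sqrt{1-r^{2n}}\,dr\leqslant R^nl-bR^k\leqslant\frac{\Lambda l}k.\tag{9}$$
The last inequality holds because $R^nl-bR^k$ is largest at $R=l/l_1$. By Lemma 3.3, $n\int r^kd\theta\leqslant2\Lambda\leqslant8/\pi$.

Subtract $\int r^kh\,d\theta=l/k$ from (9) and multiply by $n$. The left side remains nonnegative, so $\Lambda\geqslant1$, and
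$$n\int r^k(1-h)\,d\theta+2n\int_{r_*}^1\sqrt{1-r^{2n}}\,dr\leqslant2(\Lambda-1)\leqslant0.547\,(1-\varepsilon).\tag{10}$$
Here we used $(4/\pi)^{1-\varepsilon}\leqslant1+(1-\varepsilon)(4/\pi-1)$. For $n=1$, (10) gives $h\equiv1$. From now on $n\geqslant2$.

Set $w=r^k$ and $\beta=2n/k\geqslant4/3$. Since $w^{-\beta}-1\geqslant\beta(1-w)$, the second term of (10) satisfies
$$2n\int_{r_*}^1\sqrt{1-r^{2n}}\,dr=\beta\int_{1-v}^1\sqrt{w^{-\beta}-1}\,dw\geqslant\tfrac23\beta^{3/2}v^{3/2}\geqslant v^{3/2}.$$
Moreover $0.58\,v-v^{3/2}\leqslant\frac4{27}(0.58)^3<0.033$. Therefore
$$n\int r^k(1-h)\,d\theta\leqslant0.58\,(1-v)-0.547\,\varepsilon\leqslant r_*^k\,(0.58-0.547\,\varepsilon).\tag{11}$$

*Step 3: removing the weight.* Let
$$J_-=n\int_{[0,t_-]}(1-r^k)(1-h)\,d\theta,$$
and define $J_+$ in the same way on $[t_+,l]$. We use $r$ as the variable on $[0,t_-]$.

By (5) and (8), $m=O(r^{2n+1})$ near $0$. Also $m\geqslant r(1-c)\geqslant rs^2/2$. Hence, integrating by parts,
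$$\int_{[0,t_-]}(1-r^k)h\,d\theta=\frac1k\int(r^{-k}-1)\,dm=\int_0^1\frac{m}{r^{k+1}}\,dr\geqslant\int_0^1\frac{s^2}{2r^k}\,dr.$$
By (8), $d\theta/dr=s/(rc)\leqslant s/(r\sqrt{1-r^{2n}})$. Maximizing the resulting quadratic in $s$ and setting $\rho=r^n$, we get
$$J_-\leqslant n\int_0^1\Big(\frac{(1-r^k)\,s}{r\sqrt{1-r^{2n}}}-\frac{s^2}{2r^k}\Big)dr\leqslant\frac12\int_0^1\frac{(1-\rho^{1+\varepsilon})^2}{1-\rho^2}\,d\rho .$$

At $\varepsilon=0$, the last integral equals $2\log2-1<0.387$. For $0\leqslant\varepsilon\leqslant1$, its derivative in $\varepsilon$ is at most $\int_0^12\rho|\log\rho|\,d\rho=\frac12$. The same bound holds for $J_+$, so
$$J_-+J_+\leqslant0.387+\varepsilon/2 .$$

On $[t_-,t_+]$ we have $1\leqslant r^k/r_*^k$. On the two ends we have $1\leqslant r^k/r_*^k+(1-r^k)$. Since $1-h\geqslant0$, (11) yields
$$D\leqslant0.58-0.547\,\varepsilon+0.387+\varepsilon/2<0.97.\qquad∎$$

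### 3.4 Double points and total curvature

**Proof of Proposition 3.1, point 2.** A double point, or the equality $\dot\gamma(l)=-\dot\gamma(0)$, gives times $0\leqslant t_1<t_2\leqslant l$ with
$$r(t_1)=r(t_2),\qquad\omega(t_1)=\omega(t_2).$$
Let $B=[t_1,t_2]$ and $\tau=t_2-t_1$. Let $\vartheta=\int_Bd\theta>0$, and let $\bar h$ be the mean of $h$ on $B$ with respect to $d\theta$. We show first that $\vartheta$ is small, and then that the arc $B$ produces too little displacement.

*The angle $\vartheta$ is small.* On $B$, the map $\theta\mapsto a(\omega)$ takes equal values at the endpoints. By (A1), it is $n$-Lipschitz. Let $\bar a$ be its mean. Since $\int_BT\,d\theta=0$, Wirtinger's inequality gives
$$\vartheta|\bar h|=\Big|\int_B(a(\omega)-\bar a)\cdot T\,d\theta\Big|\leqslant\frac{n\vartheta^2}{2\pi}.$$
With $x=n\vartheta$, this says that $|\bar h|\leqslant x/(2\pi)$. Hence
$$x-\frac{x^2}{2\pi}\leqslant n\int_B(1-h)\,d\theta\leqslant D.$$
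By point 1, $0<x\leqslant9\pi/8$. For $n=1$ we have $D=0$, which is already a contradiction.

Let $n\geqslant2$. The concave function $x-x^2/(2\pi)$ exceeds $0.97$ at both $x=1.2$ and $x=9\pi/8$. By Lemma 3.4,
$$x<1.2,\qquad\bar h^2<0.0365.\tag{12}$$

*The displacement along $B$.* Let $H$ be a primitive of $h-\bar h$ with respect to $\theta$ on $B$. It takes equal values at the endpoints. Its total variation is at most $\vartheta$, because $h$ has variance at most $1$. So we can choose $H$ with $|H|\leqslant\vartheta/4$.

As $r(t_1)=r(t_2)$, an integration by parts gives
$$\int_{\gamma|_B}\mathcal L=\int_Br^n(\bar h\,s-kHc)\,dt\leqslant M\int_Br^n\,dt,$$
where, by (12),
$$M^2:=\bar h^2+(k\vartheta/4)^2\leqslant0.0365+0.09\,(1+\varepsilon)^2 .$$
Now $r$ is 1-Lipschitz, and $r(t_1)=r(t_2)\leqslant\min(t_1,l-t_2)\leqslant(l-\tau)/2$. Therefore
$$k\int_{\gamma|_B}\mathcal L\leqslant2Mk\int_{(l-\tau)/2}^{l/2}r^n\,dr=\frac M{2^n}\big(l^k-(l-\tau)^k\big).$$

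On the other hand, deleting $B$ from $\gamma$ leaves a loop of length $l-\tau$. By (3),
$$k\int_{\gamma|_B}\mathcal L\geqslant\frac1{l^n}\big(l^k-(l-\tau)^k\big).$$
Thus $M(l/2)^n\geqslant1$. But for $0<\varepsilon\leqslant\frac12$, (7) gives
$$M^2(l/2)^{2n}\leqslant\frac{0.9614+1.368\,\varepsilon+0.684\,\varepsilon^2}{1+1.48\,\varepsilon+0.48\,\varepsilon^2}<1 ,$$
a contradiction. ∎

**Proof of Proposition 3.1, point 3.** If $n=1$, then $|\ddot\gamma|\leqslant2$ by (A1) and $l\leqslant\pi$ by Lemma 3.3, which suffices.

Let $n\geqslant2$. We have
$$\ddot\gamma=Da(\gamma)\dot\gamma+c\,r^{n-1}a(\omega)-s\,Da(\gamma)^TT.$$
By (A1), $|\ddot\gamma|\leqslant r^{n-1}(k+ns)$. We integrate the two terms separately. By (4) and (7),
$$k\int r^{n-1}dt\leqslant2(1+\varepsilon)(l/2)^n\leqslant2\sqrt{\frac{7.6\,(1+\varepsilon)}{1+0.48\,\varepsilon}}<6.07.$$
Young's inequality gives $r^n\leqslant\frac nkr^k+\frac1k$. With Lemma 3.4 and point 1,
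$$n\int r^{n-1}s\,dt=n\int r^n\,d\theta\leqslant\frac nk\cdot\frac8\pi+\frac1k\cdot\frac{9\pi}8<2.88 .$$
The sum of the two bounds is less than $9$. ∎

### 3.5 General swimmers

**Proof of Theorem 2.1.** Take optimal strokes with nonzero displacements $\delta_j\to0$. It suffices to prove the conclusions for large $j$ along a subsequence. After reversing the strokes if necessary, $\delta_j>0$. Their lengths $\eta_j$ tend to $0$, because the minimal cost is continuous at $0$ [7, §2.5].

*Rescaling.* Work in normal coordinates at $\mathbf s_{\mathsf i}$. Adding an exact form to $\mathcal L$ changes no displacement. By Poincaré's formula, we may therefore replace $\mathcal L$ near $0$ with $\tilde a\cdot dx$, where
$$\tilde a(x)=\int_0^1\sigma F(\sigma x)x\,d\sigma.$$
Then $\tilde a(x)\cdot x=0$, and the leading Taylor term $a$ of $\tilde a$ has degree $n$.

The metrics $\mathbf g_j(x)=\mathbf g(\eta_jx)$ and the forms $\mathcal L_j=\eta_j^{-n}\tilde a(\eta_jx)\cdot dx$ converge smoothly on compact sets to the Euclidean metric and to $a\cdot dx$. The rescaled strokes $\gamma_j:[0,1]\to\mathbb R^N$ are optimal and have unit speed. We may assume that they converge uniformly to a 1-Lipschitz loop $\gamma$.

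*The limit is maximal.* Suppose not, and let $\gamma_*$ be a maximal loop of length $1$. For some $q<1$, the loop $q\gamma_*$ has larger displacement than $\gamma$. For large $j$, its $\mathcal L_j$-displacement then exceeds that of $\gamma_j$, which is positive. By continuity, some $q_j\gamma_*$ with $0<q_j<q$ has the same $\mathcal L_j$-displacement as $\gamma_j$. For large $j$ this loop is shorter than $\gamma_j$, a contradiction.

So Proposition 3.1 applies to $\gamma$. By Lemma 2.3, $\gamma_j\to\gamma$ in $C^\infty([0,1])$.

1. The inequality $\dot\gamma_j(1)\ne-\dot\gamma_j(0)$ follows from the convergence. Suppose that $\gamma_j(t_j)=\gamma_j(t_j')$ with $0\leqslant t_j<t_j'<1$ for infinitely many $j$. The convergence is $C^1$, and $\gamma$ is a simple immersed loop, so $t_j\to0$ and $t'_j\to1$. Put $e=\dot\gamma(0)+\dot\gamma(1)$. For large $j$, $e\cdot\dot\gamma_j>0$ on fixed neighborhoods of both endpoints. Hence $e\cdot\gamma_j(t_j)\geqslant0>e\cdot\gamma_j(t_j')$, a contradiction.

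2. The corner at the origin adds at most $\pi$ to the total curvature. For large $j$, the total curvature of the closed curve $\gamma_j$ is thus less than $9+\pi<4\pi$. By (A3), it is unknotted.

3. Rays are geodesics of $\mathbf g_j$, and the force in (1) is $O(t^{n-1})$ along $\gamma_j$. Comparing $\gamma_j$ with the ray $t\dot\gamma_j(0)$ by Gronwall's lemma gives $\dot\gamma_j(t)-\dot\gamma_j(0)=O(t^n)$. So $\gamma_j\wedge\dot\gamma_j=O(t^k)$.

   For the limit, with $e_0=\dot\gamma(0)$, identity (2) gives
   $$\gamma\wedge\dot\gamma=\lambda t^k\,e_0\wedge a(e_0)+O(t^{k+1}).$$
   Here $a(e_0)\neq0$, since otherwise the ray $te_0$ would solve the same Cauchy problem as $\gamma$. The same statements hold at $t=1$.

   By Taylor's formula, $(\gamma_j\wedge\dot\gamma_j)/(t(1-t))^k$ converges uniformly on $[0,1]$ to a map without zeros. This excludes tangencies with rays. Likewise, $\gamma_j/(t(1-t))$ converges in $C^1$ to a map without zeros, so the apertures converge to that of $\gamma$.

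4. If $N=2$, point 3 shows that the polar angle is strictly monotone along $\gamma_j$ and varies by less than $2\pi$. So $\gamma_j$ is a polar graph. ∎

**Remark 3.1.** The proof does not decide whether the radial projection $\gamma/|\gamma|$ must be injective when $N\geqslant3$. It also does not cover swimmers with nonholonomic constraints on the shape changes, for which radial variations need not be admissible.

## 4 Strokes of arbitrary length and examples

### 4.1 Petals

Take $\mathcal L=r^k\,d\theta$ on the Euclidean plane. The argument leading to (9) shows that every loop $\alpha$ has displacement at most $\ell(\alpha)^k/(k\,l_1^n)$, and petals achieve equality. For odd $n$, this form is polynomial. The aperture $\pi/n$ therefore occurs, so for these $n$ the bound $\Theta_n$ is within a factor $9/8$ of the best one.

The same argument applies on a flat cone of total angle less than $\pi/n$. There the petal is still optimal, and it crosses itself. Homogeneity alone thus does not imply simplicity.

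### 4.2 Interlaced double points

**Proof of Theorem 2.2, point 1.** Suppose that $\gamma(t_1)=\gamma(t_3)$ and $\gamma(t_2)=\gamma(t_4)$, with $0<t_1<t_2<t_3<t_4<l$. We apply the classical exchange of arcs in an Eulerian circuit, and run through $\gamma$ in the order
$$[0,t_1],\quad[t_3,t_4],\quad[t_2,t_3],\quad[t_1,t_2],\quad[t_4,l].$$
The new stroke has the same length and displacement, so it is optimal.

Record the accumulated displacement as an extra coordinate. This lifts the new stroke to a length minimizer of the bracket-generating sub-Riemannian structure on $\mathring{\mathcal K}\times\mathbb R$ described in [7, §2.5]. At the first junction, the one-sided velocities project to the independent vectors $\dot\gamma(t_1)$ and $\dot\gamma(t_3)$. This contradicts (A4). ∎

### 4.3 Swimmers with a prescribed optimal stroke

**Lemma 4.1.** *Let $\gamma:[0,l]\to\mathbb R^N$ be a unit-speed loop at $0$, and let $\mathcal L$ be a smooth form with $F(\gamma)\dot\gamma\not\equiv0$. Assume that $\gamma$ is the only maximizer of displacement among loops of length at most $l$, up to reparameterization. Then $\gamma$ is a $C^1$ limit of optimal strokes for the Euclidean metric and polynomial forms.*

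**Proof.** Let $\mathcal K$ be the closed ball of radius $l$. Approximate $\mathcal L$ in $C^\infty(\mathcal K)$ by polynomial forms $\mathcal L_j$. Among the loops of length at most $l$ that maximize $\int\mathcal L_j$, choose a shortest one, $\gamma_j$, with constant speed on $[0,l]$. It is optimal. Every uniform limit of the $\gamma_j$ is a 1-Lipschitz maximizer for $\mathcal L$, hence equals $\gamma$. Lemma 2.3 concludes. ∎

**Proof of Theorem 2.2, point 3.** Let $\gamma$ be a smooth knot through $0$, with unit speed and length $l$. Choose a smooth form $\mathcal L$ that is dual to $\dot\gamma$ along the knot and has norm less than $1$ elsewhere.

Then $\gamma$ is the only loop of length at most $l$ with displacement at least $l$. It also minimizes $\ell(\alpha)-\int_\alpha\mathcal L$, so $F(\gamma)\dot\gamma=\ddot\gamma\not\equiv0$. Lemma 4.1 applies, and loops that are $C^1$-close to $\gamma$ have its knot type. ∎

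**Proof of Theorem 2.2, point 2.** Let $\gamma$ be a tree-like generic loop, based at $0$. Its image is a directed graph whose vertices are $0$ and the double points.

*Step 1: closed walks.* To each double point, associate the time interval $I$ between its two visits. Add the interval $[0,l]$. These intervals are nested or disjoint. Removing from one of them the smaller intervals that it contains leaves a simple closed curve, which we call a *lobe*.

For a double point with interval $I$, the set $\gamma(I)$ meets the rest of the curve only at that point. Exactly one edge enters $\gamma(I)$ from outside, and exactly one leaves it. This has two consequences.

- A closed directed walk runs through all the edges of a given lobe equally often.
- The only closed directed walk from $0$ that uses each edge once is $\gamma$. Indeed, at its first arrival at a double point it must go into $\gamma(I)$, because it cannot return there from outside.

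After a homeomorphism of the plane, we may assume that $\gamma$ is smooth with unit speed, and that near each vertex its two branches are straight and orthogonal. After slightly bending one edge of each lobe, we may also assume that the lengths of the lobes are linearly independent over $\mathbb Q$. Then $\gamma$ is the only closed directed walk from $0$ of length exactly $l$.

*Step 2: the form.* Extend $\gamma$ by short straight segments at both ends, and let $\mathbf n$ be its unit normal. The map
$$E(\sigma,y)=\gamma(\sigma)+y\,\mathbf n(\sigma)$$
is a local diffeomorphism on a thin open rectangle $U$ containing $[0,l]\times\{0\}$. It pulls the metric back to $G^2d\sigma^2+dy^2$, where $G=1-\kappa(\sigma)y$ and $\kappa$ is the curvature of $\gamma$.

Let $V\subset[0,l]$ be the set of vertex times. For small $\eta>0$, choose smooth functions $\chi,\zeta:\mathbb R\to[0,1]$ such that:

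- $\chi$ vanishes outside $[0,l]$ and within distance $\eta$ of $V$, and equals $1$ at the points of $[0,l]$ at distance at least $2\eta$ from $V$;
- $\zeta$ is supported in $[-\eta^2,\eta^2]$ and equals $1$ exactly at $0$.

For small $\eta$, we have $G=1$ wherever $\chi<1$, and $E$ is injective near the support of $\chi(\sigma)\zeta(y)G\,d\sigma$. Pushing this form forward defines a smooth form $\mathcal L_\eta$ on $\mathbb R^2$ with $|\mathcal L_\eta|\leqslant1$. Its integral along $\gamma$ is $l-w_\eta$, where
$$w_\eta=\int_0^l(1-\chi)\,d\sigma$$
is of order $\eta$.

Let $\alpha_\eta$ be any loop at $0$, with constant speed on $[0,l]$, such that
$$\ell(\alpha_\eta)\leqslant l,\qquad\int_{\alpha_\eta}\mathcal L_\eta\geqslant l-w_\eta.\tag{13}$$
We show that $\alpha_\eta=\gamma$ for small $\eta$.

*Step 3: $\alpha_\eta$ is close to $\gamma$.* Let $X_\eta$ be the vector field dual to $\mathcal L_\eta$. By (13), as $\eta\to0$,
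$$\dot\alpha_\eta-X_\eta(\alpha_\eta)\to0\quad\text{and}\quad|X_\eta(\alpha_\eta)|\to1\qquad\text{in }L^2(0,l).$$
So every uniform limit $\alpha$ takes its values in the graph.

Near each point of the graph there is a smooth function $\varphi$ that increases at unit rate along the directed edges, and such that $d\varphi(X_\eta)-|X_\eta|\to0$ uniformly. Inside an edge, take $\varphi=\sigma$. At a vertex, take the sum of the Cartesian coordinates along the two oriented branches.

It follows that $\varphi\circ\alpha$ has derivative $1$. Thus $\alpha$ is a closed directed walk of length $l$, and $\alpha=\gamma$ by Step 1.

*Step 4: $\alpha_\eta$ equals $\gamma$.* For small $\eta$, the loop $\alpha_\eta$ therefore lifts through $E$ to a path $(\sigma,y)$ in $U$ from $(0,0)$ to $(l,0)$. If $U$ was chosen thin enough, then $E^*\mathcal L_\eta=\chi\zeta G\,d\sigma$ outside the set
$$Z=\{\operatorname{dist}(\sigma,V)\leqslant\eta^2,\ |y|\geqslant\eta\},$$
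where the transversal branches pass.

Put $W=|\dot\alpha_\eta|-\mathcal L_\eta(\dot\alpha_\eta)\geqslant0$. By (13), $\int W\,dt\leqslant w_\eta$. Outside $Z$,
$$W\geqslant(1-\chi\zeta)|\dot\alpha_\eta|\geqslant(1-\chi)|\dot\sigma|.\tag{14}$$
Where $\eta^2<|y|<\eta$, the form vanishes, and $W\geqslant\sqrt{(1-\chi)^2\dot\sigma^2+\dot y^2}$.

If the path reached $|y|=\eta$, Minkowski's inequality would give, for small $\eta$,
$$\int W\,dt\geqslant\sqrt{(w_\eta-O(\eta^2))^2+(\eta-\eta^2)^2}>w_\eta .$$
So the path avoids $Z$. Since $\int(1-\chi)|\dot\sigma|\,dt\geqslant w_\eta$, equality holds in (14) almost everywhere.

Where $y\neq0$, this forces $\chi=0$ and $\dot y=0$. Hence $y\equiv0$. The path goes along the axis from $\sigma=0$ to $\sigma=l$ with length at most $l$, so $\alpha_\eta=\gamma$.

Finally, on the part of $\gamma$ where $\chi=1$, we have $d\mathcal L_\eta=\kappa\,d\sigma\wedge dy$, which is not identically zero. Lemma 4.1 applies. A loop at $0$ that is $C^1$-close to $\gamma$ is generic and is the image of $\gamma$ under a homeomorphism of the plane. ∎

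## Appendix A. A brief Survey of the Classical Results Used

**(A1) The Bernstein–Szegő inequality** [5, §5.1]. If $q$ is a real trigonometric polynomial of degree at most $d$ and $|q|\leqslant1$, then
$$q'^2+d^2q^2\leqslant d^2.$$
We use two classical consequences, due to M. Riesz and to Kellogg respectively.

- The function $\arccos q$ is $d$-Lipschitz. So if $q(0)=1$, then $q(\theta)\geqslant\cos(d\,\theta)$ whenever $d\,|\theta|\leqslant\pi$.
- If $a$ is a homogeneous polynomial map of degree $n$ with $|a|\leqslant1$ on the unit sphere, then $\|Da(x)\|\leqslant n|x|^{n-1}$. To see this, apply the inequality to $a\cdot e$ on great circles, for each unit vector $e$. The radial derivative of $a\cdot e$ on the sphere is $n\,a\cdot e$, so its full gradient has norm at most $n$.

**(A2) Cauchy's cosine integral.** For $0\leqslant\beta\leqslant\alpha$,
$$\int_{-\pi/2}^{\pi/2}\cos^\alpha\varphi\,\cos\beta\varphi\,d\varphi=\frac{\pi\,\Gamma(\alpha+1)}{2^\alpha\,\Gamma\big(1+\frac{\alpha+\beta}2\big)\,\Gamma\big(1+\frac{\alpha-\beta}2\big)}.$$

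**(A3) The Fáry–Milnor theorem** [10]. A piecewise smooth simple closed curve in $\mathbb R^3$ is unknotted if its total curvature, including the turning angles at its corners, is less than $4\pi$.

**(A4) Non-minimality of corners** (Hakavuori and Le Donne [9]). In a smooth bracket-generating sub-Riemannian manifold, a length minimizer has no interior point at which the two one-sided velocities exist and are linearly independent.
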